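# The Degree of Explicit Inversion in Phase Retrieval, at and above the Identifiability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once the number of generic magnitude measurements reaches the identifiability threshold, the matrix $zz^*$ of a signal is a rational function of the measurements. We ask for the least degree of such an inversion formula. At the threshold it is exactly $2^{n-1}-\lfloor n/2\rfloor$ for real and $\binom{2n-2}{n-1}-n+1$ for complex signals. For real signals and any number $k$ of measurements between the threshold and the range of linear reconstruction, it is $\frac{n^2}{k}(2^n/n)^{1/(k-n)}$ up to absolute constants. The results hold for measurements of arbitrary ranks, including orthogonal projectors. Over both fields, formulae of polynomial degree exist exactly when the threshold is exceeded by $\Omega(n/\log n)$ measurements.

## 1. Introduction

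Phase retrieval asks for a vector $z\in\mathbb K^n$, where $\mathbb K=\mathbb R$ or $\mathbb C$, given $k$ intensities $b_i=z^*A_iz$. Generic rank-one measurements identify a generic signal as soon as $k\ge n+1$ in the real case and $k\ge 2n$ in the complex case [4]. Higher ranks are treated in [11, 13], and Xu [16] has shown that no complex rank-one system does better. With quadratically many measurements, $zz^*$ is a linear function of $b$ [3]. Balan [2] proposed forming products of the measurements in order to work with fewer of them. Király and Ehler [13] treated the problem by algebraic geometry and proposed an explicit inversion, by ideal regression, directly at the threshold.

These works leave open how complicated an inversion formula $zz^*=F(b)/G(b)$ has to be. This leads to four questions:

**(1)** What is the least degree of an inversion formula at the identifiability threshold?

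**(2)** How does this degree fall as measurements are added?

**(3)** Does it depend on the ranks of the measurements?

**(4)** How many measurements are needed for a formula of degree polynomial in $n$?

We answer (1) exactly and (4) up to a constant factor, over both fields. For real signals and $k=n+c$, the answer to (2) is
$$\frac{n^2}{k}\Big(\frac{2^n}{n}\Big)^{1/c}$$
up to absolute constants. Thus the degree has order $2^n$ for $c=1$, order $\sqrt n\,2^{n/2}$ for $c=2$, and order $n^2/k$ for $c\ge n$. None of these answers depends on the ranks. For complex signals our answer to (2) is incomplete: when the threshold is exceeded by $c$, with $2\le c=o(n)$, our bounds differ by a factor of at most $O(n)$.

### A short note on earlier bounds and methods

The problem is tied to the least degree of an algebraic relation among $k$ generic quadratic forms. Exponential degrees are familiar for $k=n+1$; see [12], and [8] for squares of linear forms. Boij and Conca [5] ask for the Hilbert function of the algebra generated by generic forms, and note that the naive count should not be expected for $n<k<2n$. For our problem, Bézout's theorem gives a lower bound of order $2^{n/c}$, and Hilbert function estimates [7] give relations of degree $O(k2^{n/c})$. For fixed $c\ge2$, neither is the true order, and most of our work goes into improving both.

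Several ingredients are borrowed. Differentiating a relation with respect to parameters goes back to Kronecker, and Section 3 uses the classical duality for conductors. The lower bound uses the method of multiplicities [9] and an argument in the style of Odlyzko [15]. The use of Frobenius in the upper bound is in the spirit of Ma's lim Ulrich sequences [14].

Our degree is the degree in the measurements $b$. It differs from the degree in the signal variables used in ideal regression. It is also not a running time: lattice methods recover suitably discretized real signals from $n+1$ measurements in polynomial time [1].

## 2. The Algebra of Inversion Formulae

### 2.1. Algebraization of Explicit Inversion

Let $n\ge3$. The symbols $\lesssim$ and $\asymp$ hide positive absolute constants, which we do not optimize. As in [13], we complexify signals and measurements.

**Notation 2.1.** Let $V$ be the space of complex symmetric $n\times n$ matrices in the real case, and of all complex $n\times n$ matrices in the complex case. The signal variety $\mathcal S\subseteq V$ consists of the matrices of rank at most one. It is the Zariski closure of $\{zz^*:z\in\mathbb K^n\}$.

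Its coordinate ring $M$ is a Veronese or Segre ring. It is a Cohen–Macaulay domain [6] with Hilbert series $h(t)/(1-t)^N$, in every characteristic. We put $\Delta=h(1)=\deg\mathcal S$ and $s=\deg h$.

| | $N$ | $h(t)$ | $\Delta$ | $s$ |
|---|---|---|---|---|
| real | $n$ | $\sum_i\binom n{2i}t^i$ | $2^{n-1}$ | $\lfloor n/2\rfloor$ |
| complex | $2n-1$ | $\sum_i\binom{n-1}i^2t^i$ | $\binom{2n-2}{n-1}$ | $n-1$ |

A tuple $A\in V^k$ defines the forward map
$$\phi_A:\mathcal S\to\mathbb C^k,\qquad Z\mapsto b=(\operatorname{Tr}(ZA_1),\dots,\operatorname{Tr}(ZA_k)).$$
We write $k=N+c$ and assume $N<k<\dim V$. The identifiability threshold is $c=1$.

**Notation 2.2.** For each $i$ we fix one of the following types for $A_i$:

- positive semidefinite matrices over $\mathbb K$ of rank $r_i$, where $1\le r_i\le n$;
- positive multiples of orthogonal projectors over $\mathbb K$ of rank $r_i$, where $1\le r_i\le n-1$.

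Let $\mathcal P_i\subseteq V$ be the Zariski closure of this set. The parametrizations $Q^*Q$ and $\lambda Q^*(QQ^*)^{-1}Q$ show that $\mathcal P_i$ is irreducible. It contains all matrices of rank at most $r_i$ in $V$ in the first case, and all multiples of idempotents of rank $r_i$ in $V$ in the second.

A *generic* $A$ is a tuple of the chosen types outside a proper Zariski closed subset of $\prod_i\mathcal P_i$. Rescaling the $A_i$ does not affect any of the notions below.

**Definition 2.3.** An *inversion formula of degree $D$* consists of a matrix $F$ of forms of degree $D$ and a form $G$ of degree $D-1$ such that $G\circ\phi_A\ne0$ and
$$F(\phi_A(Z))=G(\phi_A(Z))\,Z\qquad\text{for all }Z\in\mathcal S.\tag{$*$}$$
The least such $D$ is the *inversion degree* $\delta(A)$. A *relation* is a nonzero form $P$ with $P\circ\phi_A=0$, and $\alpha(A)$ is the least degree of a relation.

An inversion formula recovers $zz^*$ for almost every $z\in\mathbb K^n$. Homogeneity is no restriction, since an identity $(*)$ splits into homogeneous components.

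### 2.2. Transfer Results for the Inversion Degree

We first show that lower bounds need only be checked on one tuple of rank-one matrices.

**Definition 2.4.** We call $A$ *finite* if $\phi_A^{-1}(0)=\{0\}$. We call it *$D$-free* if $F=0$, $G=0$ is the only solution of $(*)$ in forms of degrees $D$ and $D-1$.

If $A$ is finite, then $\phi_A$ is a finite morphism. If $A$ is $D$-free, then $\delta(A)>D$. Both properties are Zariski open in $V^k$. Both are invariant under changes of signal coordinates, that is, under $A_i\mapsto g^\top A_ig$ in the real case and $A_i\mapsto gA_ig'$ in the complex case, with $g,g'\in\mathrm{GL}_n(\mathbb C)$.

**Lemma 2.5.** *Let $\mathcal U\subseteq V^k$ be Zariski open and invariant under changes of signal coordinates. If $\mathcal U$ meets $\mathcal S^k$, then it contains a generic $A$, for every choice of types.*

*Proof.* By irreducibility, it suffices to find one point of $\mathcal U$ in $\prod_i\mathcal P_i$.

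The traceless elements of $\mathcal S$ span the traceless part of $V$, because the latter is irreducible under conjugation by $\mathrm O_n(\mathbb C)$, respectively $\mathrm{GL}_n(\mathbb C)$. Hence some $\dim V-1$ elements of $\mathcal S$ span a hyperplane $\{X:\operatorname{Tr}(YX)=0\}$ with $Y\in V$ invertible. This condition is open. Since $k<\dim V$, some $A\in\mathcal U\cap\mathcal S^k$ therefore satisfies $\operatorname{Tr}(YA_i)=0$ for all $i$, with $Y$ invertible. After a change of signal coordinates, all $A_i$ are traceless.

It remains to show that $\mathcal P_i$ contains every traceless $X\in\mathcal S$. Only the projector type needs an argument. After conjugation, $X$ is supported in the upper left $2\times2$ block. It is a limit of elements $X'\in\mathcal S$ in that block with nonzero trace. Let $E'$ be a diagonal idempotent of rank $r_i-1\le n-2$ supported outside the block. Then $X'+\operatorname{Tr}(X')E'$ is a multiple of an idempotent of rank $r_i$, and it tends to $X$. ∎

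**Corollary 2.6.** *For generic $A$, the tuple $(A_1,\dots,A_N)$ is finite.*

*Proof.* This holds for $A_i=a_ia_i^\top$ if any $n$ of the $a_i$ are independent. Apply Lemma 2.5. ∎

### 2.3. From Relations to Inversion Formulae

For upper bounds, we find a relation of low degree and differentiate it.

**Proposition 2.7.** *Every $A\in V^k$ satisfies $\alpha(A)\lesssim\frac{n^2}{k}(\Delta/n)^{1/c}$.*

*Proof.* Corollary A.2 in the appendix gives $\alpha(A)\le4k(1+\Delta/k)^{1/c}$. Since $\Delta\ge n$, this proves the claim for $k\le16n$.

For $k>16n$, put $D=\lceil16n^2/k\rceil\le n$. Then
$$\dim M_D\le\binom{2n+2D-1}{2D}<\frac{(4n)^{2D}}{D!\,D^D}\le\frac{k^D}{D!}\le\binom{k+D-1}{D}.$$
So there is a relation of degree $D\le17n^2/k$. ∎

**Proposition 2.8.** *A generic $A$ satisfies $\delta(A)\le4\alpha(A)$.*

*Proof.* Let $P$ be a relation of degree $\alpha=\alpha(A)$, and choose $i$ with $g=\partial P/\partial b_i\neq0$. By minimality, $g\circ\phi_A\ne0$.

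As $A$ is generic, the map $P'\mapsto P'\circ\phi_{A'}$ on forms of degree $\alpha$ has constant rank for $A'\in\prod_j\mathcal P_j$ near $A$. Hence, along any smooth curve $A_i(\tau)$ in $\mathcal P_i$ through $A_i$, the relation extends to a smooth family of relations $P_\tau$. Differentiating at $\tau=0$ gives
$$g(b)\operatorname{Tr}(Z\dot A_i)=-\dot P(b),\qquad b=\phi_A(Z).$$
If $r_i=n$, the velocities $\dot A_i$ span $V$, and we are done.

Otherwise, let $E$ be the orthogonal projector onto the range of $A_i$. The curve $A_i+\tau E$ has velocity $E$. The velocities obtained by orthogonal, respectively unitary, conjugation span a space containing all elements of $V$ that are block off-diagonal with respect to $E$. Therefore
$$\beta=\operatorname{Tr}(EZ),\qquad W=EZ(1-E),\qquad W'=(1-E)ZE$$
can all be written with numerators of degree $\alpha$ in $b$ and denominator $g$. Since $Z$ has rank one,
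$$Z=W+W'+\frac{W'W}{\beta}+\frac{\beta\,WW'}{\operatorname{Tr}(WW')}.$$
Neither denominator vanishes identically on $\mathcal S$. After substitution, a common denominator is $g\cdot(g\beta)\cdot\operatorname{Tr}(gW\,gW')$, which has degree $4\alpha-1$ in $b$. ∎

The next bound needs no genericity.

**Proposition 2.9.** *Every finite $A$ satisfies $\delta(A)\ge\frac12\Delta^{1/c}$.*

*Proof.* Let $(F,G)$ be an inversion formula of degree $D$. In the real case, replace $F$ by its symmetric part. The map $\phi_A$ is finite and birational onto its image $X$, so $X$ has codimension $c$ and degree $\Delta$.

On $\{G\neq0\}$, the variety $X$ is cut out by the $2\times2$ minors of $F(b)$ and the equations $\operatorname{Tr}(F(b)A_i)=G(b)b_i$. Thus $X$ is an irreducible component of a set defined by forms of degree at most $2D$. Bézout's inequality gives $\Delta\le(2D)^c$. ∎

### 2.4. The Inversion Degree for Real Signals

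**Lemma 2.10.** *Suppose that the squares of $k-1$ linear forms in $z_1,\dots,z_{n-1}$ have no relation of degree at most $D$. Then these squares, together with $b_k=z_n^2$, form a $D$-free tuple in $\mathcal S^k$, in the real and in the complex case.*

*Proof.* Evaluate $(*)$ at $Z=zz^\top$. In the entry $F_{1n}(b)=G(b)z_1z_n$, the left side is even in $z_n$ and the right side is odd. Hence $G(b)$ vanishes identically in $z$, and then so does $F(b)$. Expand $F$ and $G$ in powers of $b_k$. Each coefficient vanishes on the first $k-1$ squares, so it is the zero polynomial. ∎

**Theorem 1.** *Consider real signals, and let $n<k<\binom{n+1}2$. For generic measurements of any types,*
$$\delta(A)\asymp\frac{n^2}{k}\Big(\frac{2^n}{n}\Big)^{1/(k-n)}.$$

*Proof.* Denote the right side by $\Psi(n,k)$. The upper bound follows from Propositions 2.7 and 2.8.

Proposition B.4 in the appendix provides $k-1$ linear forms in $n-1$ variables such that every relation among their squares has degree $\gtrsim\Psi(n-1,k-1)\ge\Psi(n,k)/8$. Lemmas 2.10 and 2.5 now give the lower bound. ∎

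This answers questions (2) and (3) for real signals. By Propositions 2.7 and 2.8, $\alpha(A)$ has the same order. In particular, Theorem 1 also gives the least degree of a relation among $k$ generic quadratic forms in $n$ variables, up to an absolute constant.

### 2.5. The Inversion Degree for Complex Signals

**Theorem 2.** *Consider complex signals, and let $2n\le k<n^2$. For generic measurements of any types,*
$$\max\Big\{\Delta^{1/c},\frac{n^2}k\Big\}\lesssim\delta(A)\lesssim\frac{n^2}{k}\Big(\frac\Delta n\Big)^{1/c}.$$

*Proof.* The upper bound follows from Propositions 2.7 and 2.8. The first lower bound follows from Corollary 2.6 and Proposition 2.9. The second follows from Lemmas B.1, 2.10 and 2.5. ∎

For each fixed $\varepsilon>0$, the two sides have the same order when $c\ge\varepsilon n$. In general they differ by a factor $O(n^{1-1/c})$, which is enough to answer question (4).

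**Corollary 2.11.** *Over both fields, the generic inversion degree is polynomially bounded in $n$ if and only if $c=\Omega(n/\log n)$. For real signals and $c\sim\gamma n/\log_2n$, with $\gamma>0$ fixed, it is $n^{1+1/\gamma+o(1)}$.*

*Proof.* Apply Theorems 1 and 2, noting that $\log\Delta\asymp n$. ∎

### 2.6. Special Measurements Can Have Lower Inversion Degree

**Example 2.12.** The $2n-1$ real measurements $z_j^2$ for $1\le j\le n$ and $(z_1+z_j)^2$ for $2\le j\le n$ determine each $z_1z_j$ linearly. Hence $z_iz_j=(z_1z_i)(z_1z_j)/z_1^2$ is an inversion formula of degree two. For the same number of generic measurements, the inversion degree has order $n$.

Nevertheless, no design of real rank-one measurements improves the order $n/\log n$ in Corollary 2.11. If the measurements $(a_i^\top z)^2$ admit an inversion formula, the $a_i$ span $\mathbb R^n$. The tuple is then finite, and Proposition 2.9 gives $\delta\ge\frac12\,2^{(n-1)/c}$.

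Finiteness matters here. The indefinite measurements that Király and Ehler construct below the threshold [13] have inversion degree two, but they vanish on the whole hyperplane $z_1=0$.

## 3. An Optimal Inversion Formula at the Threshold

### 3.1. Denominators as Elements of a Conductor

Let $k=N+1$ and let $A$ be generic. Put
$$B=\mathbb C[b_1,\dots,b_N],\qquad y=b_k,\qquad R=B[y]\subseteq M.$$
By Corollary 2.6 and the Cohen–Macaulay property, $M$ is a free $B$-module of rank $\Delta$. The largest degree in a homogeneous basis is $s$.

By Proposition 2.8, $R$ and $M$ have the same fraction field $L$. Since $B$ is normal, $R$ is therefore free over $B$ with basis $1,y,\dots,y^{\Delta-1}$. In particular, there is no relation of degree less than $\Delta$.

Let $K$ be the fraction field of $B$, and let $\pi:L\to K$ extract the coefficient of $y^{\Delta-1}$.

**Lemma 3.1.** *An element $g\in L$ satisfies $gM\subseteq R$ if and only if $\pi(gM)\subseteq B$. The least degree of a nonzero homogeneous $g$ with this property is $\Delta-1-s$.*

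*Proof.* The matrix $(\pi(y^{i+j}))_{0\le i,j<\Delta}$ has entries in $B$, ones on the antidiagonal, and zeros above it. It is therefore invertible over $B$. Hence $f\in L$ lies in $R$ exactly when $\pi(fR)\subseteq B$, which proves the first claim.

Moreover, every $K$-linear form on $L$ equals $\pi(g\,\cdot)$ for a unique $g$. So $g\mapsto\pi(g\,\cdot)$ identifies $\{g:gM\subseteq R\}$ with $\operatorname{Hom}_B(M,B)$, lowering degrees by $\Delta-1$. The least degree in the latter module is $-s$. ∎

An element $g$ of least degree is the denominator of an inversion formula, because the entries of $gZ$ lie in $R$. To prove this formula optimal, we must show that $gM_1\subseteq R$ already forces $gM\subseteq R$.

### 3.2. The Exact Degree

**Lemma 3.2.** *Let $A$ consist of $N+1$ generic rank-one measurements. Outside a set of dimension at most $N-2$, every scheme-theoretic fiber of $\phi_A$ is reduced and has at most two points.*

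*Proof.* We may discard the origin, which is the only singular point of $\mathcal S$.

In the real case, rescale the measurements so that $b_i=\ell_i^2$, where the only linear relation among the $\ell_i$ is $\sum_i\ell_i=0$. The differential of $\phi_A$ is injective unless two of the $\ell_i$ vanish. A second point in the fiber arises by changing signs on a nonempty proper subset $I$ of the indices, and this requires $\sum_{i\in I}\ell_i=0$. Different partitions $\{I,I^c\}$ give different hyperplanes. So fibers with three points occur only in codimension two.

In the complex case, write $A_i=a_ia_i'^\top$. The condition $\operatorname{Tr}(WA_i)=0$ is the bilinear equation $a_i'^\top Wa_i=0$. The pairs consisting of a nonzero $Z\in\mathcal S$ and a tangent direction $[W]$ at $Z$ form a variety of dimension $2N-1$. Each measurement imposes one condition. For generic $A$, the differential therefore fails to be injective only in dimension at most $2N-1-k=N-2$.

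Now let $Z_1,Z_2,Z_3$ be distinct points of a fiber. Since $A$ is finite, $Z_1-Z_2$ and $Z_1-Z_3$ have rank two, so they define irreducible bilinear forms. These forms are not proportional. Otherwise a line would meet $\mathcal S$ three times; it would lie in $\mathcal S$, which is cut out by quadrics, and its direction would have rank one. Hence each measurement imposes two conditions on such a triple. For generic $A$, the triples form a set of dimension at most $3N-2k=N-2$. ∎

**Theorem 3.** *For generic measurements of any types at the identifiability threshold,*
$$\delta(A)=\begin{cases}2^{n-1}-\lfloor n/2\rfloor&\text{for real signals and }k=n+1,\\[2pt] \binom{2n-2}{n-1}-n+1&\text{for complex signals and }k=2n.\end{cases}$$

*Proof.* The claim is $\delta(A)=\Delta-s$, and Lemma 3.1 gives the upper bound. By Lemma 2.5, it remains to show that a generic rank-one tuple is $(\Delta-s-1)$-free.

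Let $(F,G)$ solve $(*)$ in this degree, and put $g=G\circ\phi_A$. Then $g(R+RM_1)\subseteq R$. On at most two reduced points, every function is the restriction of an affine linear function. By Lemma 3.2 and Nakayama's lemma, the $B$-module $M/(R+RM_1)$ is therefore supported in codimension at least two.

It follows that $\pi(gM)\subseteq B_{\mathfrak p}$ for every prime $\mathfrak p\subset B$ of height one, and so $\pi(gM)\subseteq B$. Since $g$ has degree $\Delta-s-2$, Lemma 3.1 gives $g=0$. Then $F\circ\phi_A=0$ as well. There is no relation of degree below $\Delta$, so $F=0$ and $G=0$. ∎

This answers question (1), and question (3) at the threshold.

**Example 3.3.** Let $n=3$, with $b_i=z_i^2$ for $i\le3$ and $b_4=(z_1+z_2+z_3)^2$. Then
$$z_1z_2=\frac\ell4+\frac{b_1b_2-b_3b_4}{\ell},\qquad \ell=b_3+b_4-b_1-b_2.$$
Exchanging the indices $2$ and $3$ gives $z_1z_3$, and $z_2z_3$ then follows linearly from $b_4$. The common denominator is quadratic, so the formula has degree $3=2^2-1$.

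## Appendix A. Existence of Relations of Low Degree

We write $H_J$ for the Hilbert series of a graded vector space $J$.

**Proposition A.1.** *Let $\kappa$ be algebraically closed of characteristic $p>\Delta$. Let $B=\kappa[u_1,\dots,u_N]$ be a polynomial ring, and let $R=B[f_1,\dots,f_c]\supseteq B$ be a graded domain with all $u_i,f_i$ of degree one. Suppose that $R$ is finite over $B$, of rank at most $\Delta$. With $k=N+c$, there is a nonzero form $P$ such that $P(u,f)=0$ and*
$$\deg P\le4k(1+\Delta/k)^{1/c}.$$

*Proof.* Let $K$ be the fraction field of $B$. The extension $K(f)/K$ is separable, since $p>\Delta$. Let $f^{(1)}=f,\dots,f^{(d)}$, with $d\le\Delta$, be the conjugates of the tuple $f$ in a Galois closure. Put $B'=B[f^{(1)},\dots,f^{(d)}]$.

The ring $B'$ is the quotient of $R\otimes_B\dots\otimes_BR$ by a prime lying over $(0)$. This prime is minimal, hence homogeneous. So $B'$ is graded, with all $f_i^{(j)}$ of degree one, and the Galois group preserves the grading.

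*Step 1: imposing one conjugate at a time.* Let $\theta$ be a power of $p$, and let $T=B'[y_1,\dots,y_c]$ with $\deg y_i=\theta$. Let $\mathfrak a_j\subset T$ be generated by the $c$ elements $w_i=y_i-(f^{(j)}_i)^\theta$. Note that $T=B'[w_1,\dots,w_c]$.

Given a homogeneous ideal $J\subseteq T$, choose homogeneous $g_\mu\in J$ whose classes form a $\kappa$-basis of $J/(J\cap\mathfrak a_j)$. The products of the $g_\mu$ with monomials in $w$ lie in $J$. They are linearly independent, as their lowest-order terms in $w$ show. For $0<t<1$ this gives $H_J\ge(H_J-H_{J\cap\mathfrak a_j})/(1-t^\theta)^c$, that is,
$$H_{J\cap\mathfrak a_j}(t)\ge\big(1-(1-t^\theta)^c\big)H_J(t).$$
Let $a$ be the least degree of a nonzero element of $I=\bigcap_j\mathfrak a_j$. Iterating the inequality, we obtain
$$t^aH_T(t)\ \ge\ H_I(t^2)\ \ge\ \big(1-(1-t^{2\theta})^c\big)^\Delta H_T(t^2).$$

Choose $t=e^{-x/\theta}$ with $x=\frac12(1+\Delta/k)^{-1/c}$. Then $(1-t^{2\theta})^c\le(2x)^c=k/(k+\Delta)$. The first factor on the right is therefore at least $(1+k/\Delta)^{-\Delta}\ge e^{-k}$.

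The series $H_{B'}$ does not depend on $\theta$ and has a pole of order $N$ at $1$. As $\theta\to\infty$, it follows that
$$H_T(t^2)/H_T(t)\longrightarrow2^{-N}(1+e^{-x})^{-c}\ge2^{-k}.$$
Consequently,
$$a/\theta\le2(1+\log2)\,k\,(1+\Delta/k)^{1/c}+o(1).$$

*Step 2: descent.* Fix finitely many homogeneous generators of the $B$-module $B'$, and let $0\neq g\in I$ have degree $a$. By separability, the coefficientwise trace $g'=\operatorname{Tr}(\beta g)$ is nonzero for one of these generators $\beta$. It lies in $B[y]$ because $B$ is normal, and in $I$ because the Galois group permutes the $\mathfrak a_j$. Thus $g'(u,f^\theta)=0$, and $g'$ is homogeneous of degree $a+O(1)$ as $\theta\to\infty$.

Write $g'=\sum_\gamma u^\gamma g_\gamma(u^\theta,y)$, with $\gamma\in\{0,\dots,\theta-1\}^N$. The $u^\gamma$ form a basis of the purely inseparable extension $K/K^\theta$. This extension is linearly disjoint from the separable extension $K(f)^\theta/K^\theta$. Hence $g_\gamma(u^\theta,f^\theta)=0$ for every $\gamma$.

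Taking $\theta$-th roots of the coefficients of a nonzero $g_\gamma$ gives a form $P$ with $P(u,f)=0$ and $\deg P\le a/\theta+o(1)$. Since $2(1+\log2)<4$, the claim follows for large $\theta$. ∎

**Corollary A.2.** *Every $A\in V^k$ satisfies $\alpha(A)\le4k(1+\Delta/k)^{1/c}$.*

*Proof.* Let $D$ be the integer part of the bound. In monomial bases, the map $P\mapsto P\circ\phi_A$ on forms of degree $D$ has a matrix of integer polynomials in the entries of $A$. Suppose that it is injective for some $A$. Then a minor certifying injectivity is a nonzero polynomial, and it remains nonzero modulo a large prime $p>\Delta$.

For a general $A$ over $\overline{\mathbb F}_p$, this minor is nonzero, and $(A_1,\dots,A_N)$ is finite by the example in Corollary 2.6. The algebra generated by the $b_i$ lies in $M$, so its rank over $\overline{\mathbb F}_p[b_1,\dots,b_N]$ is at most $\Delta$. This contradicts Proposition A.1. ∎

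## Appendix B. Squares without Relations of Low Degree

In this appendix, $k>n\ge2$ are arbitrary and $c=k-n$.

### B.1. Many Surplus Measurements

**Lemma B.1.** *There are $k$ linear forms in $n$ variables such that every relation among their squares has degree at least $n^2/(36k)$.*

*Proof.* Put $m=\lfloor n/2\rfloor$, $l=\lceil k/m\rceil$ and $r=\lfloor m/l\rfloor$. We find forms for which the least degree $D$ of a relation satisfies $2D-2\ge r$. This suffices, since then $2D>m/l\ge m^2/(2k)\ge n^2/(18k)$. We may assume $r\geq1$.

Split the variables into $x\in\mathbb C^{n-m}$ and $y\in\mathbb C^m$. Choose $l$ disjoint blocks of $r$ coordinates of $x$. Choose vectors $p_{1j},\dots,p_{mj}$ supported in block $j$, any $r$ of them independent. Our forms are
$$\ell_{ij}=y_i+\tau\,p_{ij}^\top x,$$
for $k$ distinct pairs $(i,j)$.

Consider the linear map $(g_{ij})\mapsto\sum g_{ij}\ell_{ij}p_{ij}$ on tuples of polynomials of degree less than $r$. It is injective for $\tau=0$. Indeed, a monomial of degree at most $r$ is divisible by at most $r$ of the $y_i$, so its coefficient in block $j$ is a combination of at most $r$ of the vectors $p_{ij}$. Hence the map is also injective for some $\tau\ne0$, which we fix.

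Let $P$ be a relation of least degree $D$. The polynomials $g_{ij}=(\partial_{ij}P)(\ell^2)$ have degree $2D-2$, and they are not all zero. Taking the $x$-gradient of $P(\ell^2)=0$ shows that they lie in the kernel of the above expression. Therefore $2D-2\ge r$. ∎

### B.2. Few Surplus Measurements

A relation among squares gives a polynomial that vanishes on all sign changes of a linear space. We will show that, over a suitable finite field, such a polynomial has multiplicity of order $n$ at half the points of a large grid. The first lemma is a simple case of the interpolation theory in [10].

**Lemma B.2.** *Let $v_1,\dots,v_{2c}\in\mathbb Q^c$, any $c$ of them independent. No nonzero polynomial of degree less than $c$ vanishes at all points $\sum_i\pm v_i$.*

*Proof.* Suppose that $f$ does, and that it has exact degree $d<c$. Taking differences gives $\partial_{v_{i_1}}\cdots\partial_{v_{i_d}}f=0$ for all distinct indices $i_1,\dots,i_d$. These products span all homogeneous constant-coefficient operators of order $d$. This follows by induction on $d$, because the vectors not yet used in a product span $\mathbb Q^c$. So the leading form of $f$ vanishes, a contradiction. ∎

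For a $c\times l$ matrix $H$ and $\varepsilon\in\{\pm1\}^l$, put $H_\varepsilon=H\operatorname{diag}(\varepsilon)$. Call $\varepsilon^1,\dots,\varepsilon^j$ *transversal* if the $jc$ rows of $H_{\varepsilon^1},\dots,H_{\varepsilon^j}$ are linearly independent.

**Lemma B.3.** *Let $q$ be an odd prime, and let $\nu\ge1$ be an integer with $200\nu c\le l$ and $16\nu q^c\le2^l$. There is a matrix $H\in\mathbb F_q^{c\times l}$ with the following property. For at least half of all $x\in(\mathbb F_q^*)^l$, there are $\nu$ transversal sign vectors $\varepsilon$ with $H_\varepsilon x=0$.*

*Proof.* Choose $H$ uniformly at random. For fixed $x\in(\mathbb F_q^*)^l$, the matrix $H\operatorname{diag}(x)$ is again uniform, and scaling columns preserves transversality. By averaging, it suffices to prove that $x=(1,\dots,1)$ has the required sign vectors with probability at least $\frac12$.

Identify $\varepsilon$ with $-\varepsilon$. Retain each of the $2^{l-1}$ classes independently with probability $16\nu q^c/2^l$. Let $\mathcal E$ be the set of retained classes with $H\varepsilon=0$. Any two distinct classes are linearly independent over $\mathbb F_q$, so their membership events are independent. Hence $|\mathcal E|$ has mean $8\nu$ and variance at most $8\nu$. Chebyshev's inequality gives $\Pr(|\mathcal E|<\nu)<\frac16$.

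Call a linearly independent tuple $\varepsilon^1,\dots,\varepsilon^j$ *bad* if

(a) it is not transversal, or

(b) its span contains a sign vector other than $\pm\varepsilon^1,\dots,\pm\varepsilon^j$.

If $\mathcal E$ contains no bad tuple with $j\le\nu$, then any $\nu$ of its elements are linearly independent by (b), and transversal by (a). We now bound the expected number of bad tuples.

Let $\varepsilon^1,\dots,\varepsilon^j$ be independent uniform sign vectors. Put $\xi_i=(\varepsilon^1_i,\dots,\varepsilon^j_i)$, and let $h_i$ be the $i$-th column of $H$. The tuple lies in $\ker H$ exactly when $\sum_i\xi_i\otimes h_i=0$. It is transversal exactly when the $\xi_i\otimes h_i$ span $\mathbb F_q^{jc}$.

If the tuple is linearly independent, then $(\xi_i)_{i\in I}$ is a basis of $\mathbb F_q^j$ for one of the $\binom lj$ sets $I$ of size $j$. Fix $I$ and condition on such a basis. Given all other $\xi_i$ and all $h_i$ with $i\notin I$, the kernel condition has probability $q^{-jc}$. Each of (a) and (b) implies an event that does not involve $(h_i)_{i\in I}$, as follows.

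In case (a), the $l-j$ independent vectors $\xi_i\otimes h_i$ with $i\notin I$ fail to span. Each of them avoids a given hyperplane with probability at least $\frac12(1-\frac1q)\ge\frac13$. The probability of failure is thus at most
$$\Pr\big(\mathrm{Bin}(l-j,\tfrac13)<jc\big)\le2^{jc}(5/6)^{l-j}.$$

In case (b), there are $2^j$ choices for the new sign vector on $I$. Each determines its coefficient vector $\lambda\in\mathbb F_q^j$, which must have at least two nonzero entries, say $\lambda_1$ and $\lambda_2$. The expression $\pm\lambda_1\pm\lambda_2$ takes at least three values. Hence $\Pr(\lambda^\top\xi_i\in\{\pm1\})\le\frac34$ for each $i\notin I$, and the probability of (b) is at most $2^j(3/4)^{l-j}$.

The expected number of unordered bad tuples of size at most $\nu$ in $\mathcal E$ is therefore at most
$$\sum_{j=1}^{\nu}\frac{(8\nu)^j}{j!}\binom lj\,2^{jc+1}\Big(\frac56\Big)^{l-j}\le2\Big[\big(400e^9\big)^{1/200}\Big(\frac56\Big)^{199/200}\Big]^l\le2e^{-l/10}<\frac13.$$
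Here we used $\nu\le\nu c\le l/200$, $\binom l\nu\le(200e)^{l/200}$ and $l\ge200$. The total probability of failure is less than $\frac12$. ∎

**Proposition B.4.** *There are $k$ linear forms in $n$ variables such that every relation among their squares has degree $\gtrsim\frac{n^2}k(2^n/n)^{1/c}$.*

*Proof.* If $c>n/201$, then $(2^n/n)^{1/c}$ is bounded by an absolute constant, and Lemma B.1 applies. So let $c\le n/201$, and put
$$l=k-2c=n-c\ge200c,\qquad \nu=\Big\lfloor\frac l{200c}\Big\rfloor,\qquad q_0=\Big(\frac{2^l}n\Big)^{1/c}=\frac12\Big(\frac{2^n}n\Big)^{1/c}.$$
Then $\nu c\ge l/400$, $16\nu\le n$ and $q_0\ge6$. By Bertrand's postulate there is a prime $q$ with $q_0/2<q\le q_0$. These parameters satisfy the hypotheses of Lemma B.3.

Lift the matrix $H$ of that lemma to the integers. It has rank $c$ modulo $q$. Let $h'_1,\dots,h'_{2c}\in\mathbb Q^c$ be vectors, any $c$ of them independent. Our linear forms are the $k$ coordinates on the $n$-dimensional space
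$$\Big\{(x,w)\in\mathbb Q^l\times\mathbb Q^{2c}:\ Hx+\sum_iw_ih_i'=0\Big\}.$$
Let $P$ be a relation of degree $D$ among their squares. We may take its coefficients to be rational. The nonzero polynomial $Q(x,w)=P(x_1^2,\dots,x_l^2,w_1^2,\dots,w_{2c}^2)$ has degree $2D$. It vanishes whenever $H_\varepsilon x=\sum_i\pm w_ih_i'$, for any $\varepsilon$ and any choice of signs.

*Step 1: trading the variables $w$ for multiplicity.* Choose $\omega\in(\mathbb Q^*)^{2c}$ such that $Q(x,\tau\omega)\ne0$. Write
$$Q(x,\tau\omega)=\tau^e\tilde Q(x,\tau),\qquad Q_0(x):=\tilde Q(x,0)\ne0.$$
We claim that $Q_0\in I_\varepsilon^{\,c}$ for every $\varepsilon$, where $I_\varepsilon$ is the ideal generated by the entries of $H_\varepsilon x$.

Let $J$ be a right inverse of $H_\varepsilon$, let $x_0\in\ker H_\varepsilon$, and put $v_i=\omega_ih_i'$. The polynomial $g(\eta,\tau)=\tilde Q(x_0+J\eta,\tau)$ vanishes on the lines spanned by the points $(\sum_i\pm v_i,1)$. So does each of its homogeneous components. By Lemma B.2, the components of degree less than $c$ are zero. Hence $Q_0(x_0+J\eta)$ has order at least $c$ in $\eta$ for every $x_0$, which proves the claim.

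*Step 2: reduction modulo $q$.* Scale $Q_0$ to have coprime integer coefficients, and let $\bar Q_0\ne0$ be its reduction. The entries of $H_\varepsilon x$ extend to a system of linear coordinates over $\mathbb Z_{(q)}$. So $\bar Q_0$ lies in the $c$-th power of the reduction of $I_\varepsilon$.

Let $x_0\in(\mathbb F_q^*)^l$ be one of the points in Lemma B.3, with transversal sign vectors $\varepsilon^1,\dots,\varepsilon^\nu$. The entries of the $H_{\varepsilon^j}x$ form $\nu$ disjoint groups in one system of coordinates, and all of them vanish at $x_0$. In these coordinates, every monomial of $\bar Q_0$ has degree at least $c$ in each group. Thus $\bar Q_0$ has multiplicity at least $\nu c$ at $x_0$.

*Step 3: counting multiplicities.* By [9, Lemma 8], a nonzero polynomial $f$ in $l$ variables over any field satisfies
$$\sum_{x\in S^l}\operatorname{mult}_xf\le\deg f\cdot|S|^{l-1}$$
for every finite subset $S$ of the field. Taking $f=\bar Q_0$ and $S=\mathbb F_q^*$ gives
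$$2D\ \ge\ \tfrac12\,\nu c\,(q-1)\ \ge\ \frac12\cdot\frac l{400}\cdot\frac{q_0}3.$$
Since $l\ge\frac{200}{201}n$, we conclude that $D\ge10^{-4}\,n\,(2^n/n)^{1/c}$. ∎
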